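# Ground Completion without Totality

Claude

*Autonomous unpublished manuscript*

> *Try again. Fail again. Fail better.*
>
> —Samuel Beckett (*Worstward Ho*, 1983)

**Abstract**

We study ground completion under a lexicographic path ordering whose precedence is only partial, allowing inferences to retain their premises. It is decidable whether a finite set of ground equations can be completed. For monadic vocabularies, given as part of the input, the problem is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, and the length of the shortest successful derivation has no multiply recursive bound. The lower bounds hold even when every input equation is orientable and the canonical basis just reduces all terms to one constant. Whether finitely many equations are derivable is undecidable.

## 1 Introduction

Ground completion turns a finite set of equations into its canonical basis, provided that the term ordering is total [Dershowitz, 2003, Corollary 2]. With a partial ordering, completion may fail even though the ordering orients a suitable basis [Dershowitz *et al.*, 1988]. One might still hope that the successful cases are easy to recognize, or that a good strategy succeeds quickly whenever success is possible.

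We examine these hopes for lexicographic path orderings with a partial precedence, and for derivations that need not discard an equation after rewriting it. There are three results:

1. It is decidable whether a finite ground presentation has a successful derivation. For monadic vocabularies, the decision time and the length of a shortest successful derivation have hyper-Ackermannian bounds (Theorem 1).
2. For monadic vocabularies that are part of the input, the problem is $\mathbf F_{\omega^\omega}$-complete, and no multiply recursive function bounds the *shortest* successful derivations (Theorem 3). These lower bounds also hold for the Knuth–Bendix inference rules, with deduction restricted to critical pairs (Corollary 1).
3. It is undecidable whether a finite ground presentation has only finitely many derivable equations (Theorem 4).

In the hard instances, every input equation is orientable, and the ordering also orients the canonical basis, which sends every term to the constant $0$. Any linear extension of the precedence yields this same basis in polynomial time. So all the difficulty comes from the missing comparisons.

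The reason is that incomparable unary symbols make a path ordering act like the subword ordering. Orienting an equation then tests whether one word results from another by losing letters. That test is enough to simulate a lossy channel.

## 2 Derivations

All terms are ground, and $|t|$ is the size of $t$. Equations are unordered. A *presentation* is a finite set of equations, and its vocabulary consists of the symbols occurring in it. A vocabulary is *monadic* if it has only constants and unary symbols.

A *precedence* is a strict partial ordering $\succ$ of the vocabulary. It induces the lexicographic path ordering $\gg$, with reflexive closure $\geqslant$. For $s=f(s_1,\dots,s_k)$ and $t=f'(t_1,\dots,t_l)$, we have $s\gg t$ if

- $s_i\geqslant t$ for some $i$; or
- $s\gg t_j$ for all $j$, and either $f\succ f'$, or $f=f'$ and $s_i\gg t_i$ at the first position where the arguments differ.

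This is a simplification ordering. It grows with the precedence, and is total when the precedence is. If $s\geqslant t$, then every symbol of $t$ is equal to or below some symbol of $s$. An equation is *orientable* if one side is greater than the other, and we then identify it with the corresponding rewrite rule.

A *derivation* is a sequence of steps of the following kinds, where $\uplus$ is disjoint union:

**Expand:** $\quad E\ \rightsquigarrow\ E\cup\{w=t[v]\}\quad$ if $w=t[u]$ and $u=v$ are in $E$, and $u\gg v$

**Deduce:** $\quad E\uplus\{w=t[u]\}\ \rightsquigarrow\ E\cup\{w=t[v]\}\quad$ if $u=v$ is in $E$, and $u\gg v$

**Delete:** $\quad E\uplus\{t=t\}\ \rightsquigarrow\ E$

The last two are the rules of ground completion in [Dershowitz, 2003]. The first draws the same conclusion as **Deduce**, but keeps the premise. All three preserve the equational theory.

**Definition 1 (Success)** *A finite derivation is* successful *if the equations of its last presentation are all orientable and form a Church-Rosser system. A presentation is* completable *if some derivation from it is successful.*

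For example, let $E=\{a=b,\ b=c,\ fa=c,\ fc=0\}$, where $a\succ c$, the symbol $0$ is least, and no other symbols are comparable. All terms are equal in this theory, and the ordering orients its basis $\{a=0,\ b=0,\ c=0,\ f0=0\}$. But the only new equations that can be derived are $c=c$ and $0=0$. So $E$ is not completable.

**Definition 2 (Closure)** *Let $R_E$ be the least rewrite system whose rewrite relation $\to$ satisfies*

$$(s=t)\in E,\quad s\to^*x,\quad t\to^*y,\quad x\gg y\quad\Longrightarrow\quad (x\to y)\in R_E \tag{1}$$

*The* closure *of $E$ is $\overline E:=\{x=y:\ (s=t)\in E,\ s\to^*x,\ t\to^*y\}$.*

**Lemma 1** *Every equation occurring in a derivation from $E$ belongs to $\overline E$. Any finite subset of $\overline E$ can be added to $E$ by* **Expand** *steps.*

**Proof.** The orientable members of $\overline E$ are the rules of $R_E$. Hence $\overline E$ contains $E$ and is closed under **Expand**, which gives the first claim. For the second, $x=y$ is obtained from $s=t$ one rewrite step at a time, once the finitely many rules used in $s\to^*x$ and $t\to^*y$ are present. Those rules are obtained in the same way, by induction on the construction of $R_E$. ∎

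Fix a linear extension of the precedence. There is a unique reduced Church-Rosser system $B$ that is equivalent to $E$ and oriented by the resulting total ordering. This is the *canonical basis*. It is finite, and can be computed in polynomial time when subterms are shared [Gallier *et al.*, 1993].

**Proposition 1** *The following are equivalent:*

*(a) $E$ is completable;*

*(b) $\ell\to^*r$ in $R_E$, for every rule $\ell\to r$ of $B$;*

*(c) $B\subseteq R_E$.*

*When they hold, some successful derivation ends in $B$.*

**Proof.** A $B$-normal form is the least member of its equivalence class in the total ordering, so $R_E$ cannot reduce it. For a rule $\ell\to r$ of $B$, this applies to $r$ and to the proper subterms of $\ell$.

Assume (a). The last presentation of a successful derivation is a Church-Rosser subsystem of $R_E$, equivalent to $E$. It joins $\ell$ with the irreducible term $r$, which gives (b).

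Assume (b). The first step of $\ell\to^*r$ must be at the root, so $R_E$ has a rule $\ell\to r'$ with $r'\to^*r$. Hence $(\ell=r)\in\overline E$. Since $\ell\gg r$, we get (c).

Assume (c). Add $B$ to $E$ by Lemma 1. Use **Deduce**, with the rules of $B$, on each equation outside $B$, until it merges with another equation or becomes trivial and is deleted. Only $B$ remains, and it is orientable by (c). ∎

Since $B$ is reduced, innermost rewriting disposes of an equation $x=y$ in this last phase within $|x|+|y|+1$ steps.

We use the fast-growing functions $F_\alpha$ as in [Schmitz, 2016]. A *hyper-Ackermannian bound* has the form $F_{\omega^\omega}(p(n))$, with $p$ multiply recursive. The class $\mathbf F_{\omega^\omega}$ consists of the problems decidable within such a time bound. Such bounds are preserved under composition, on either side, with multiply recursive functions [Schmitz, 2016, Lemma 4.6].

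Write $w'\sqsubseteq w$ if the word $w'$ is obtained from $w$ by erasing letters. A sequence of words is *bad* if no word is $\sqsubseteq$ a later one.

**Fact 1** ([Schmitz and Schnoebelen, 2011, Eq. (37) and Theorem 5.3]; see also [Schmitz, 2016, Section 4]) *Let $g$ be strictly increasing and primitive recursive. Consider bad sequences $w_0,w_1,\dots$ with $|w_j|\le g^j(n)$. Over an alphabet of at most $n$ letters, their length has a hyper-Ackermannian bound in $n$. Over a fixed alphabet, it has a multiply recursive bound.*

## 3 Completable Systems

The system $R_E$ may be infinite. To test condition (b) of Proposition 1, we bound the size of the terms that matter.

Let $U$ be the set of subterms of $E$ and $B$. Choose $m\ge2$ bounding the cardinality of $U$ and the sizes of its members. Then $m$ also bounds the number of symbols and their arities. It can be taken elementary in the input size.

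We define sets of terms $W_i(u,s)$ and $D_i(u)$, for $u,s\in U$, by stages. Start with $W_0(u,s):=\emptyset$. Given $W_i$, let $D_i$ be the least family satisfying:

$$y_1\in D_i(u_1),\ \dots,\ y_k\in D_i(u_k)\quad\Longrightarrow\quad f(y_1,\dots,y_k)\in D_i(f(u_1,\dots,u_k)) \tag{2}$$

$$(s=t)\in E,\quad y\in D_i(t),\quad y\in W_i(u,s)\quad\Longrightarrow\quad y\in D_i(u) \tag{3}$$

In (2), $f(u_1,\dots,u_k)$ ranges over $U$, and $k$ may be $0$. Then put

$$W_{i+1}(u,s)\ :=\ \{y:\ x\gg y\text{ for some }x\in D_i(u)\cap D_i(s)\} \tag{4}$$

We call $x$ in (4) a *witness* for $y$. Both families increase with $i$, each $W_i(u,s)$ is downward closed under $\gg$, and $u\in D_0(u)$. Let $D(u):=\bigcup_iD_i(u)$.

**Lemma 2** *For $u\in U$, we have $u\to^*y$ iff $y\in D(u)$.*

**Proof.** For the "if" direction, use induction on $i$ and on the construction of $D_i$. Case (2) is immediate. In case (3), a witness $x$ satisfies $u\to^*x$ and $s\to^*x$, and also $t\to^*y$. By (1), $x\to y$.

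For the converse, let $R'$ consist of the rules $x\to y$ such that $x\gg y$, $x\in D(s)$ and $y\in D(t)$ for some $(s=t)\in E$. We claim that $z\in D_i(u)$ and $z\to_{R'}z'$ imply $z'\in D(u)$. Use induction on the construction of $z\in D_i(u)$.

- If the step is at the root, then $z\in D(u)\cap D(s)$ and $z'\in D(t)$ for some $(s=t)\in E$. So (4) and (3) apply at a late enough stage.
- If the step is below the root and $z$ came from (2), apply the induction hypothesis to the rewritten argument.
- If the step is below the root and $z$ came from (3), then $z'\in D(t)$ by induction and $z'\in W_i(u,s)$ by downward closure. So (3) applies again.

Thus $D(u)$ contains all $R'$-reducts of $u$. It follows that $R'$ satisfies (1), so $R_E\subseteq R'$, and $D(u)$ contains all $R_E$-reducts of $u$. ∎

Let $g(k):=k^{2^k(k+1)}$. The next bound is independent of the stage $i$.

**Lemma 3** *If $y\in W_{i+1}(u,s)$ and $k\ge\max(m,|y|)$, then $y$ has a witness in $D_i(u)\cap D_i(s)$ of size at most $g(k)$.*

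**Proof.** For any term $z$, put

$$T(z):=\{u'\in U:\ z\in D_i(u')\}\qquad G(z):=\{y':\ y'\text{ is a subterm of }y,\ z\gg y'\}$$

Suppose $z'$ is a proper subterm of $z$, with $T(z')=T(z)$ and $G(z')=G(z)$. Then $z'$ is not a subterm of $y$, or it would lie in $G(z)\setminus G(z')$. So no term containing $z'$ is a subterm of $y$.

We show, by induction on the context $c$, that

$$T(c[z])\subseteq T(c[z'])\qquad\text{and}\qquad G(c[z])=G(c[z'])$$

Suppose this holds for $a=c[z]$ and $a'=c[z']$. Consider $b=f(\dots,a,\dots)$ and $b'=f(\dots,a',\dots)$, and note that $b\gg b'$.

A membership $b\in D_i(u')$ is derived from memberships of the arguments by one use of (2), followed by uses of (3). The use of (2) carries over to $b'$ because $T(a)\subseteq T(a')$. The uses of (3) carry over because the sets $W_i$ are downward closed. So $T(b)\subseteq T(b')$.

Now let $y'$ be a subterm of $y$. The recursive definition of $b\gg y'$ inspects $a$ only by asking whether it equals, or exceeds, some subterm of $y$. The terms $a$ and $a'$ give the same answers. Induction on $y'$ therefore yields $G(b)=G(b')$.

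Consequently, if $c[z]$ is a witness, so is the smaller term $c[z']$. In a witness of least size, then, no pair $(T,G)$ repeats along a path. The sets $G$ along a path form a chain, so they take at most $|y|+1$ values, while $T$ takes at most $2^m$. Paths thus have at most $2^k(k+1)$ nodes. Since arities are at most $k$, the size is at most $g(k)$. ∎

Consider sequences of triples $(u_j,s_j,y_j)$, for $j=0,1,\dots$, with $u_j,s_j\in U$ and $|y_j|\le g^j(m)$. Call such a sequence *bad* if there are no $j<j'$ such that $(u_j,s_j)=(u_{j'},s_{j'})$ and $y_j$ is homeomorphically embedded in $y_{j'}$. The bad sequences form a finitely branching tree, which has no infinite branch by the Tree Theorem [Kruskal, 1960]. So they have a maximal length $L$. Let $M:=g^L(m)$. Exhaustive search finds $L$ in time elementary in $M$.

**Lemma 4** *If $y\in D(u)$ and $|y|\le m$, then $y\in D_L(u)$.*

**Proof.** The *rank* of a triple $(u',s',y')$ is the least $j$, if any, with $y'\in W_j(u',s')$. The construction of a membership $x\in D_j(\cdot)$ consults $W_j$ only about subterms of $x$. Hence, if $x$ first enters some set $D_j(\cdot)$ at a stage $j\ge1$, some subterm of $x$ occurs in a triple of rank exactly $j$.

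Suppose $y$ first enters $D_i(u)$ at stage $i\ge1$. We obtain a triple of rank $i$ whose term has size at most $m$.

Given a triple $(u',s',y')$ of rank $j+1\ge2$, with $|y'|\le k$ and $k\ge m$, Lemma 3 provides a witness $x\in D_j(u')\cap D_j(s')$ of size at most $g(k)$. By the definition of rank, $x\notin D_{j-1}(u')\cap D_{j-1}(s')$. So we obtain a triple of rank $j$ whose term has size at most $g(k)$.

This produces a sequence of triples of ranks $i,i-1,\dots,1$ that obeys the size bounds. Suppose an earlier term were embedded in a later one having the same pair $(u',s')$. Then the later term would be $\geqslant$ the earlier. By downward closure, the earlier rank would be at most the later one, which is false. So the sequence is bad, and $i\le L$. ∎

**Theorem 1** *It is decidable whether a presentation is completable under a given precedence. For monadic vocabularies, the problem is in $\mathbf F_{\omega^\omega}$, and the length of a shortest successful derivation, when there is one, has a hyper-Ackermannian bound. For each fixed monadic vocabulary, both bounds are multiply recursive.*

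**Proof.** Carry out $L$ stages of the construction (2–4), admitting only terms of size at most $M$. Call the resulting sets $D_i^M(u)\subseteq D_i(u)$.

By induction on $i\le L$, every $x\in D_i(u)$ of size at most $g^{L-i}(m)$ lies in $D_i^M(u)$. Indeed, the facts about $W_i$ that it uses concern subterms of $x$, and by Lemma 3 they have witnesses of size at most $g^{L-i+1}(m)$.

By Proposition 1 and Lemmata 2 and 4, $E$ is therefore completable iff $r\in D_L^M(\ell)$ for every rule $\ell\to r$ of $B$. This can be checked in time elementary in $M$.

To bound the derivation length, apply the "if" direction of Lemma 2 to the restricted sets. It rewrites $u$ to $y\in D_i^M(u)$ through terms of size at most $|u|M$. Each rule it uses is obtained from an equation of $E$ by earlier rewritings of the same kind. So, if $E$ is completable, $B$ can be added by **Expand** steps involving only terms of size at most $mM$. The number of equations between such terms is elementary in $M$. So is the number of steps needed to remove those outside $B$.

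Finally, let the vocabulary be monadic. Encode $(u,s,y)$ as a word consisting of a code for $(u,s)$, of fixed length $m^2$ over two new letters, followed by the symbols of $y$. If one such word is a subword of another, then the pairs agree and the first term is embedded in the second. A bad sequence of triples thus becomes a bad sequence of words, over at most $m+2$ letters, whose $j$th word has length at most $g^j(m+m^2)$. Fact 1 bounds $L$, and $M$ is primitive recursive in $L$ and $m$. ∎

## 4 Channel Systems

A *lossy channel system* has a finite set of states, an initial state $q_0$, a finite alphabet $\Sigma$, and transitions of the forms $(p,!a,q)$ and $(p,?a,q)$. A configuration $(p,w)$ consists of a state and a word. We write the newest letter on the left, so the moves are:

- from $(p,w)$ to $(q,aw)$, by a transition $(p,!a,q)$;
- from $(p,wa)$ to $(q,w)$, by a transition $(p,?a,q)$;
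- from $(p,w)$ to $(p,w')$, for any $w'\sqsubseteq w$.

Let $\mathit{Reach}(q)$ be the set of words $w$ such that $(q,w)$ is reachable from $(q_0,\varepsilon)$. The system is *bounded* if all these sets are finite. We state the next results for one channel; several channels are simulated by one in the usual way, using separators.

**Fact 2** ([Chambart and Schnoebelen, 2008]; see also [Schmitz, 2016]) *Deciding whether $\mathit{Reach}(q_f)\ne\emptyset$, given a system and a target state $q_f$, is $\mathbf F_{\omega^\omega}$-complete. In particular, it cannot be done in multiply recursive time.*

**Fact 3** ([Mayr, 2003]) *Boundedness of lossy channel systems is undecidable.*

Fix a system and a target $q_f$. Add a transition from $q_0$ to $q_f$ that reads a new letter, which is never written. This changes no reachability set, and will ensure that our equational theory is always trivial.

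**Data.** Each letter of $\Sigma$ is a unary symbol. The *markers* are constants $e$ and $e_a$, for $a\in\Sigma$. A *data term* of *type* $c$ is a term $wc$, where $w\in\Sigma^*$ and $c$ is a marker.

**Registers.** These are further constants, each with a type. The *machine registers* are $X_q$, of type $e$, for each state $q$, and $X_\delta$, of type $e_a$, for each transition $\delta=(p,?a,q)$. There is also a *stock register* $N_c$, of type $c$, for each marker $c$. For any register $X$, we write $N_X$ for the stock register of the same type. Stock registers will supply the candidate terms that the ordering compares.

**Links.** A *link* is one of the following triples $(X,v,Y)$:

- $(X_p,a,X_q)$ and $(X_p,\varepsilon,X_q)$, for each transition $(p,!a,q)$;
- $(X_p,\varepsilon,X_\delta)$ and $(X_\delta,\varepsilon,X_q)$, for each transition $\delta=(p,?a,q)$;
- $(X,v,N_X)$, for each machine register $X$ and each $v\in\Sigma\cup\{\varepsilon\}$.

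Every link starts at a machine register. Whenever $(X,v,Y)$ is a link, so is $(X,\varepsilon,Y)$.

**Equations.** Take a constant $0$, a unary symbol $k_\lambda$ for each link $\lambda$, and a unary symbol $h_Z$ for each marker or register $Z$. Let $P$ consist of:

$$X_{q_0}=e\quad\text{and}\quad N_c=c\qquad\text{for each marker }c \tag{5}$$

$$Y=v\,k_\lambda X\qquad\text{for each link }\lambda=(X,v,Y) \tag{6}$$

$$N_Y=k_\lambda N_X\qquad\text{for each link }\lambda=(X,v,Y) \tag{7}$$

$$Z=h_ZX_{q_f}\qquad\text{for each marker or register }Z \tag{8}$$

$$h_Ze=0\quad\text{and}\quad f0=0\qquad\text{for each such }Z\text{ and each unary symbol }f \tag{9}$$

For each equation $\pi=(s=t)$ of $P$, take a new constant $A_\pi$. Our presentation $E$ consists of all the equations $A_\pi=s$ and $A_\pi=t$.

**Precedence.** We use the least partial ordering in which:

- $0$ is below every other symbol;
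- $e\prec e_a\prec a$ for each letter $a$;
- all letters and markers are below all registers;
- each $A_\pi$ is above all symbols of $P$.

Thus every equation of $E$ is orientable, and every register is greater than every data term.

**Lemma 5** *All terms are equal in the theory of $E$. For every linear extension of the precedence, the canonical basis is*

$$B=\{c\to0:\ c\ne0\text{ is a constant}\}\cup\{f0\to0:\ f\text{ is unary}\} \tag{10}$$

**Proof.** Suppose $X=N_X$ holds in the theory, and $\lambda=(X,\varepsilon,Y)$ is a link. Then $Y=k_\lambda X=k_\lambda N_X=N_Y$. Starting from $X_{q_0}=e=N_e$ and following the added transition, we get $X_{q_f}=e$. By (8) and (9), all markers and registers equal $0$, and then so do all terms. The system (10) is reduced, Church-Rosser, and oriented by $\gg$. ∎

The ordering on data terms expresses both loss and reading.

**Lemma 6** *For all words $w,w'$, markers $c$, and letters $a$:*

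$$wc\geqslant w'c\iff w'\sqsubseteq w\qquad\quad we_a\geqslant w'e\iff w'\sqsubseteq w\qquad\quad we\geqslant w'e_a\iff w'a\sqsubseteq w$$

**Proof.** Let $b,b'$ be letters and $x,y$ data terms. Since distinct letters are incomparable, $bx\geqslant b'y$ iff either $x\geqslant b'y$, or $b=b'$ and $x\geqslant y$. No marker is $\geqslant b'y$. For a marker $c'$, we have $x\geqslant c'$ iff some symbol of $x$ is $\succeq c'$.

Hence $wc\geqslant w'c'$ iff $w=w_1w_2$, where $w'\sqsubseteq w_1$ and $w_2c$ contains a symbol $\succeq c'$. If $c\succeq c'$, the last condition is automatic. If $c=e$ and $c'=e_a$, it says that $a$ occurs in $w_2$. ∎

Define the *contents* $[X]$ of the registers to be the least sets such that $e\in[X_{q_0}]$, $c\in[N_c]$ for each marker $c$, and, for each link $(X,v,Y)$:

$$x\in[X],\quad x\geqslant y,\quad y\text{ is a data term of the type of }Y\quad\Longrightarrow\quad vy\in[Y] \tag{11}$$

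**Lemma 7** *The contents have the following properties:*

*(a) $[X]$ is a downward closed set of data terms of the type of $X$, and $[X]\subseteq[N_X]$;*

*(b) $[X_q]=\{we:\ w\in\mathit{Reach}(q)\}$;*

*(c) if the system is bounded, then every $[X]$ is finite.*

Downward closure is meant here among data terms of the given type.

**Proof.** (a) No data term of type $c$ is below $c$. A term below $vy$ and of the same type is $vy'$ or $y'$, for some $y'$ with $y\geqslant y'$. It is supplied by the link $(X,v,Y)$ or the link $(X,\varepsilon,Y)$. The inclusion is trivial for stock registers, and comes from the link $(X,\varepsilon,N_X)$ for machine registers.

(b) Use Lemma 6. The two links of $(p,!a,q)$ take $we$ to exactly the terms $w'e$ with $w'\sqsubseteq aw$. The two links of $(p,?a,q)$, applied in succession, take $we$ to exactly the terms $w'e$ with $w'a\sqsubseteq w$. In both cases, this is the effect of the transition, preceded and followed by arbitrary losses.

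(c) A term in $[X_\delta]$ is no longer than some term in $[X_p]$. A term in $[N_c]$ is either $c$, or at most one letter longer than some term in a machine register. ∎

We first show that completion can produce the contents of the machine registers. The system $R_P$ is defined from $P$ by (1). Since $R_E$ rewrites each $A_\pi$ to both sides of $\pi$, it satisfies (1) for $P$ as well. Hence $R_P\subseteq R_E$.

**Lemma 8** *If $X$ is a machine register and $x\in[X]$, then $X\to^*x$ and $N_X\to^*x$ in $R_P$.*

**Proof.** Say that a data term $x$ is *available* in $X$ if $X\to^*x$ and $N_X\to^*x$.

Let $\lambda=(X,v,Y)$ be a link, and let $x$ be available in $X$. Suppose $y$ is a data term with $x\geqslant y$ and $N_Y\to^*y$. Applying (1) to (7) gives the rule $k_\lambda x\to y$. Hence $vk_\lambda X\to^*vy$, and applying (1) to (6) gives

$$Y\to vy \tag{12}$$

In particular, taking $y=x$ and the link $(X,b,N_X)$:

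$$x\text{ is available in }X\quad\Longrightarrow\quad N_X\to bx\ \text{ for every letter }b \tag{13}$$

Now use induction on the construction of the contents. By (5), $e$ is available in $X_{q_0}$. Consider a use of (11), where $Y$ is a machine register and $x$ is available in $X$.

We claim that every data term $y$ of the type of $Y$ with $x\geqslant y$ is available in $Y$, and prove this by induction on $|y|$. If $y$ is a marker, then $N_Y\to y$ by (5). If $y=by'$, then $y'$ is available in $Y$, and $N_Y\to y$ by (13). In either case, (12) for the link $(X,\varepsilon,Y)$ gives $Y\to y$.

This settles the case $v=\varepsilon$. If $v$ is a letter, then $Y\to vy$ by (12), and $N_Y\to vy$ by the claim and (13). ∎

Completion also derives many equations that the simulation does not use. To show that they provide no shortcut, we confine all derivable equations to explicit sets.

Put $[X]^+:=[X]\cup\{X\}$ for a register $X$, and $[c]^+:=\{c\}$ for a marker $c$. The *pool* $K_\pi$ of an equation $\pi\in P$ consists of $A_\pi$ and the following terms:

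| $\pi$ | other members of $K_\pi$ |
|---|---|
| $X=c$, from (5) | $[X]^+$ |
| $Y=vk_\lambda X$ | $[Y]^+\ \cup\ vk_\lambda[X]^+$ |
| $N_Y=k_\lambda N_X$ | $[N_Y]^+\ \cup\ k_\lambda[N_X]^+$ |
| $Z=h_ZX_{q_f}$ | $[Z]^+\ \cup\ \{h_ZX_{q_f}\}$ |
| $t=0$, from (9) | $\{t,0\}$ |

**Lemma 9** *If $\mathit{Reach}(q_f)=\emptyset$, then every equation of $\overline E$ has both sides in one pool.*

**Proof.** Let $R'$ consist of all rules $x\to y$ such that $x\gg y$ and $x,y$ belong to a common pool. It suffices to show that every pool is closed under rewriting with $R'$. For each equation of $E$ has both sides in one pool, so $R'$ then satisfies (1), and $R_E\subseteq R'$.

Consider a rule $x\to y$ arising from $K_\pi$. Recall that every symbol of $y$ is equal to or below a symbol of $x$. There are four cases.

*Case 1: $x$ is a data term.* A pool with a data member contains no occurrence of $0$, and all its data members have one type. So $y$ is a smaller data term of the same type.

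*Case 2: $x$ is a register.* Then $y$ is a data member of $K_\pi$. By inspection of the table, $y\in[x]$.

By Lemma 7(a), rules of these two kinds preserve each set $[Z]^+$. In the table, the only data subterms or registers that lie outside a set $[Z]^+$ are $e$ in $h_Ze$ and $X_{q_f}$ in $h_ZX_{q_f}$. Neither can be rewritten, since no data term is below $e$, and $[X_{q_f}]=\emptyset$. So these rules preserve all pools.

*Case 3: $x=k_\lambda z$, where $z$ is a data term and $\lambda=(X,v,Y)$.* Here $\pi$ is equation (7) for $\lambda$, or else equation (6) for $\lambda$ with $v=\varepsilon$. The term $y$ contains no register and is not $A_\pi$. This leaves two possibilities:

- $y=k_\lambda z'$, where $z'$ is a data term of the same type as $z$, and $z\gg z'$;
- $y$ is a data term. Then $y\in[N_Y]$, since $[Y]\subseteq[N_Y]$. Also $z\geqslant y$, since $k_\lambda$ is above no letter or marker.

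The term $x$ can occur in only two pool members. One is $vk_\lambda z$ in the pool of (6), when $z\in[X]$. The other is $k_\lambda z$ in the pool of (7), when $z\in[N_X]$. In the first possibility, both pools are preserved by downward closure. In the second, the results are $vy$ and $y$, respectively. We have $vy\in[Y]$ by (11), and $y\in[N_Y]$, as required.

*Case 4: all other left sides.* These are $A_\pi$, $vk_\lambda X$, $ak_\lambda z$ (with $a$ a letter and $z$ a data term), $k_\lambda N_X$, $h_ZX_{q_f}$, $h_Ze$, and $f0$. Each occurs in the pools only as an entire member of $K_\pi$. Here we use that every link has its own symbol $k_\lambda$, and that $X\ne N_X$ because links start at machine registers. So the rule merely replaces one member of $K_\pi$ with another. ∎

**Theorem 2** *From a lossy channel system and a target $q_f$, one can construct in polynomial time a monadic presentation $E$ and a precedence such that every equation of $E$ is orientable, the canonical basis is (10), and the following are equivalent:*

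*(a) $\mathit{Reach}(q_f)\ne\emptyset$;*

*(b) $E$ is completable;*

*(c) $(e=0)\in\overline E$.*

**Proof.** Assume (a). Then $e\in[X_{q_f}]$, so $X_{q_f}\to^*e$ in $R_P$ by Lemma 8. The equations (9) are rules of $R_P$, so $h_ZX_{q_f}\to^*0$. By (8), $R_P$ contains $Z\to0$ for every marker and register $Z$. Hence $R_P$, together with the rules of $E$, rewrites every term to $0$. Proposition 1 gives (b).

That (b) implies (c) follows from Proposition 1 and Lemma 5. That (c) implies (a) follows from Lemma 9, since no pool has both $e$ and $0$ as members. ∎

**Theorem 3** *Completability of monadic presentations, with the vocabulary and precedence part of the input, is $\mathbf F_{\omega^\omega}$-complete. No multiply recursive function of the input size bounds the length of the shortest successful derivations of the completable ones. Both statements hold even when all input equations are orientable and the canonical basis is (10).*

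**Proof.** Completeness follows from Theorems 1 and 2 and Fact 2.

Suppose there were a multiply recursive bound on the shortest successful derivations. We could then decide whether $q_f$ is reachable by listing all derivations from $E$ up to that length, and looking for the equation $e=0$. Every successful derivation contains this equation, because $0$ is the only term below $e$. A step adds at most one equation, and at most doubles the largest term size. So the search would take multiply recursive time, contrary to Fact 2. ∎

## 5 Variations

**Critical pairs.** The Knuth–Bendix inference system keeps equations apart from rules [Bachmair and Dershowitz, 1994; Hirokawa *et al.*, 2019, Definition 3.1]. It orients equations, deletes trivial ones, rewrites equations and rules destructively, and deduces new equations. By a *Knuth–Bendix run* we mean a run of this system in which only critical pairs of current rules are deduced. A run *succeeds* if it ends with no equations and a Church-Rosser set of rules. Such a run has no step that copies an unorientable equation, but our construction needs none.

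**Corollary 1** *For the presentations of Theorem 2, some Knuth–Bendix run succeeds iff $q_f$ is reachable. Hence the existence of a successful run is $\mathbf F_{\omega^\omega}$-hard, and the shortest successful runs have no multiply recursive bound.*

**Proof.** Every new equation or rule in a run is, apart from orientation, the conclusion of an **Expand** step. So it lies in $\overline E$. A successful run must produce $e\to0$, and then $q_f$ is reachable by Theorem 2.

Conversely, begin by orienting all of $E$. The rules $A_\pi\to s$ and $A_\pi\to t$ have $\pi$ as a critical pair. It can be deduced as often as needed, rewritten, and oriented. By induction on (1), any finite part of $R_P$ can be generated in this way, leaving no equations. If $q_f$ is reachable, then finitely many of these rules, together with those of $E$, rewrite every term to $0$. The resulting system is Church-Rosser.

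The claim about lengths follows as in Theorem 3. ∎

**Saturation.** When premises are kept, a finite presentation may generate infinitely many equations. For instance, $\{a=c,\ fa=a\}$, with $a\succ f\succ c$, generates $a=f^jc$ for every $j$. With a partial precedence, no algorithm can tell when this happens.

**Theorem 4** *It is undecidable whether $\overline E$ is finite, given a monadic presentation $E$ and a precedence that orients all its equations. The same holds for the set of equations and rules that occur in Knuth–Bendix runs from $E$.*

**Proof.** Given a lossy channel system, let $q_f$ be a new, unreachable state, and construct $E$ as before.

If the system is bounded, then all pools are finite by Lemma 7(c). So $\overline E$ is finite by Lemma 9.

If it is unbounded, then some $X_q$ has infinitely many $R_P$-reducts, by Lemmata 7(b) and 8. Under a finite terminating system, each term has only finitely many reducts. So $R_P$ is infinite. Each of its rules belongs to $\overline E$, and occurs in some Knuth–Bendix run by the proof of Corollary 1.

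Now apply Fact 3. ∎

## 6 Discussion

For total orderings, ground completion is well understood. Reduced systems can be computed efficiently by way of congruence closure [Gallier *et al.*, 1993; Snyder, 1993]. Completion itself takes polynomially many steps, given a suitable strategy and shared terms [Plaisted and Sattler-Klein, 1996]. Its correctness is derived from proof orderings in [Dershowitz, 2003; Bonacina and Dershowitz, 2007], and is formally verified in [Hirokawa *et al.*, 2019]. Theorem 3 shows that, without totality, even the best strategy has no multiply recursive bound on the inputs where it succeeds.

The closest earlier work is that of Dershowitz, Marcus and Tarlecki [1988], who studied when completion finds an existing canonical system, and the need for backtracking. Later procedures avoid failure by enlarging the ordering or changing the inferences [Bachmair *et al.*, 1989; Bofill *et al.*, 1999]. Our lower bounds do not apply to those procedures. We know of no earlier complexity classification for the success of ground completion under a partial ordering. A recent preprint [arXiv:2612.30337, 2026] proves that satisfiability of path-ordering constraints is undecidable for partial precedences. That problem has variables, whereas every comparison here is between two given ground terms.

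Two familiar ideas underlie Section 3. Rules (2) and (3) adapt the description of ground reducts by tree automata, which goes back to [Brainerd, 1969]. The descent through ranks follows the backward analysis of lossy channels in [Abdulla and Jonsson, 1996]. Lemma 3 is what allows them to be combined when the rewrite system is infinite and is itself being generated.

Three questions remain. For symbols of higher arity, our upper bound comes from the Tree Theorem, while our lower bound uses only words, so the exact complexity is open. For Knuth–Bendix runs we have proved only lower bounds. Those runs deduce the same critical pair repeatedly, and we make no claim about versions that deduce from non-critical peaks. Lastly, our successful derivations retain premises, so we have not classified the problem of succeeding with **Deduce** and **Delete** alone.

## References

[Abdulla and Jonsson, 1996] P. A. Abdulla and B. Jonsson. Verifying programs with unreliable channels. *Information and Computation*, 127(2):91–101.

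[arXiv:2612.30337, 2026] Resolving RTA Open Problem #24: LPO and RPO constraint satisfiability are undecidable for non-total precedences. Preprint.

[Bachmair and Dershowitz, 1994] L. Bachmair and N. Dershowitz. Equational inference, canonical proofs, and proof orderings. *Journal of the ACM*, 41(2):236–276.

[Bachmair *et al.*, 1989] L. Bachmair, N. Dershowitz, and D. A. Plaisted. Completion without failure. In *Resolution of Equations in Algebraic Structures*, vol. 2, pages 1–30. Academic Press.

[Bofill *et al.*, 1999] M. Bofill, G. Godoy, R. Nieuwenhuis, and A. Rubio. Paramodulation with non-monotonic orderings. In *Proc. LICS*.

[Bonacina and Dershowitz, 2007] M. P. Bonacina and N. Dershowitz. Abstract canonical inference. *ACM Transactions on Computational Logic*, 8(1).

[Brainerd, 1969] W. S. Brainerd. Tree generating regular systems. *Information and Control*, 14:217–231.

[Chambart and Schnoebelen, 2008] P. Chambart and Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. In *Proc. LICS*, pages 205–216.

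[Dershowitz, 2003] N. Dershowitz. Ground canonicity. arXiv:cs/0304017.

[Dershowitz *et al.*, 1988] N. Dershowitz, L. Marcus, and A. Tarlecki. Existence, uniqueness, and construction of rewrite systems. *SIAM Journal on Computing*, 17(4):629–639.

[Gallier *et al.*, 1993] J. Gallier, P. Narendran, D. Plaisted, S. Raatz, and W. Snyder. An algorithm for finding canonical sets of ground rewrite rules in polynomial time. *Journal of the ACM*, 40(1):1–16.

[Hirokawa *et al.*, 2019] N. Hirokawa, A. Middeldorp, C. Sternagel, and S. Winkler. Abstract completion, formalized. *Logical Methods in Computer Science*, 15(3):19.

[Kruskal, 1960] J. B. Kruskal. Well-quasi-ordering, the Tree Theorem, and Vazsonyi's conjecture. *Transactions of the AMS*, 95:210–225.

[Mayr, 2003] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science*, 297:337–354.

[Plaisted and Sattler-Klein, 1996] D. A. Plaisted and A. Sattler-Klein. Proof lengths for equational completion. *Information and Computation*, 125:154–170.

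[Schmitz, 2016] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory*, 8(1). Numbering as in arXiv:1312.5686.

[Schmitz and Schnoebelen, 2011] S. Schmitz and Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's Lemma. In *Proc. ICALP*, pages 441–452. Numbering as in arXiv:1103.4399.

[Snyder, 1993] W. Snyder. A fast algorithm for generating reduced ground rewriting systems from a set of ground equations. *Journal of Symbolic Computation*, 15:415–450.
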